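# Stochastic Extragradient with Random Reshuffling: Tight Rates via Randomized Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Extragradient with Random Reshuffling (SEG-RR) solves finite-sum variational inequality problems (VIPs) by visiting the $n$ components in a fresh random order in every epoch. Suppose that the components are Lipschitz and that their average is $\mu$-strongly monotone, with condition number $\kappa$. The best known bound on the squared error after $K$ epochs, due to Emmanouilidis, Vidal and Loizou, has a transient term $e^{-\Omega(K/\kappa^2)}$ and a noise term $\tilde{\mathcal O}(\kappa^2\sigma_*^2/(\mu^2nK^2))$.

We improve both terms under the same assumptions by extrapolating at position $i$ of an epoch only with probability $(i+1)/(n+1)$. The noise term becomes $\mathcal O(\kappa\sigma_*^2/(\mu^2nK^2))$, without logarithms, and the $\kappa^2$ in the exponent becomes $\max\{\kappa,\kappa^{3/2}/\sqrt n\}$. Among all nonadaptive schedules with step sizes at most $1/L$, this noise term is optimal for $K\ge\kappa$, and the exponent is optimal for $\kappa\gtrsim n$. For constant step sizes we show that the noise term is larger by a factor of order $1+\kappa/n$, up to logarithms. As an application, we obtain a squared residual of order $K^{-2}+(nK^2)^{-2/3}$ for monotone VIPs.

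## 1 Introduction

Adversarial training, robust learning and multi-agent problems lead to min-max objectives that average over a data set. Their optimality conditions are instances of the unconstrained finite-sum VIP: find $z^*\in\mathbb R^d$ with

$$F(z^*)=\frac1n\sum_{j=1}^nF_j(z^*)=0. \tag{1}$$

A standard method for (1) is the same-sample extragradient method run on shuffled data. In epoch $k$ it draws an independent uniform permutation $(\pi^k_0,\dots,\pi^k_{n-1})$ of $[n]$ and computes, for $i=0,\dots,n-1$,

$$\bar z_i^k=z_i^k-\beta_{k,i}F_{\pi_i^k}(z_i^k),\qquad z_{i+1}^k=z_i^k-\gamma_kF_{\pi_i^k}(\bar z_i^k). \tag{SEG-RR}$$

Here $z_0^0=z_0$ and $z_0^{k+1}=z_n^k$. We call $\gamma_k$ the update step size and $\beta_{k,i}$ the extrapolation step size. The choice $\beta_{k,i}=0$ gives gradient descent-ascent with reshuffling (SGDA-RR).

The main theorem of Emmanouilidis, Vidal and Loizou (2024, Theorem 2.1) concerns $L_{\max}$-Lipschitz components with a $\mu$-strongly monotone average. For constant step sizes $\beta=2\gamma$ with $\gamma\lesssim\mu/(nL_{\max}^2)$, it states that

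$$\mathbb E\|z_0^k-z^*\|^2\le\Big(1-\frac{\gamma n\mu}4\Big)^k\|z_0-z^*\|^2+96(n+29)\frac{L_{\max}^2}{\mu^2}\gamma^2\sigma_*^2, \tag{2}$$

where $\sigma_*^2=\frac1n\sum_j\|F_j(z^*)\|^2$. Tuning $\gamma$ gives the rate $\tilde{\mathcal O}(1/(nK^2))$, which Das et al. (2022) had obtained for SGDA-RR. Sampling with replacement gives $1/(nK)$ (Gorbunov et al., 2022). The authors of (2) leave open whether larger step sizes and a better dependence on the condition number are possible.

Several later works study this method and its relatives. Chae et al. (2024) prove a lower bound of order $L_{\max}\sigma_*^2/(\mu^3nK^3)$ for SEG-RR with constant step sizes. They also obtain $\tilde{\mathcal O}(1/(nK^4))$ for a flip-flop method with anchoring (SEG-FFA), assuming Lipschitz Jacobians. Medyakov et al. (2025) allow larger steps when every component is strongly monotone, with a neighborhood that is linear in $\gamma$. Emmanouilidis et al. (2026) reduce the asymptotic bias by Richardson–Romberg extrapolation. The survey of Emmanouilidis (2027) still lists the rate from (2) as the best one for SEG-RR, with a gap of a factor $K$ to the lower bound.

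More is known for minimization. When every component is convex, the squared condition number in (2) can be replaced by its first power (Mishchenko et al., 2020), and large steps are possible (Liu, 2026). These proofs use the convexity of each component, which has no counterpart in the assumptions of (2). Variance-reduced methods (Alacaoglu and Malitsky, 2022) converge linearly, but they evaluate the full operator and lie outside the class studied here. We therefore ask:

> *What is the best rate that SEG-RR can attain when the components are only Lipschitz, and which step sizes attain it?*

Our answer uses the following rule, with coins that are independent of each other and of the permutations:

$$\beta_{k,i}=\begin{cases}\gamma_k&\text{with probability }p_i=\dfrac{i+1}{n+1},\\[2mm]0&\text{otherwise.}\end{cases} \tag{R}$$

The method thus extrapolates rarely at the start of an epoch and almost always at its end. It stores nothing extra, and on average it makes $3n/2$ component evaluations per epoch instead of $2n$.

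### 1.1 Preliminaries

Throughout, $n\ge2$ and each $F_j$ is $L_j$-Lipschitz. We write

$$L=\Big(\frac1n\sum_{j=1}^nL_j^2\Big)^{1/2}\le L_{\max}.$$

The operator $F$ is $L$-Lipschitz. Since the $L_j$ may be enlarged, $L$ may be replaced by any upper bound.

**Definition 1.1.** The operator $F$ is *$\mu$-strongly monotone* if $\langle F(z)-F(w),z-w\rangle\ge\mu\|z-w\|^2$ for all $z,w$, where $\mu>0$. It is *monotone* if this holds with $\mu=0$. It is *$\mu$-quasi-strongly monotone* if (1) has a solution $z^*$ and the inequality holds for $w=z^*$ and all $z$.

We set $\kappa=L/\mu\ge1$. The components need not be monotone or differentiable, and no bound on their variance is assumed away from $z^*$. The letters $c$ and $C$ denote positive absolute constants.

### 1.2 Main Contributions

1. **A faster rate.** Under rule (R), the noise term of (2) improves by a factor $\kappa$, and the admissible step size grows by a factor $\min\{\kappa,\sqrt{n\kappa}\}$ (Theorem 2.1). We also remove the logarithms and replace $L_{\max}$ by $L$.

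2. **The unmodified method.** For any extrapolation steps in $[0,2\gamma]$, including those of (2), both improvements hold with the factor $\min\{\kappa,n\}$ (Theorem 2.2).

3. **Matching lower bounds.** The noise term of Theorem 2.1 is optimal even among random and time-varying schedules, and so is its exponent when $\kappa\ge Cn$ (Theorem 2.3). Constant step sizes cannot reach this noise term when $\kappa\gg n$ (Theorem 2.4).

4. **Monotone VIPs.** With recursive regularization, rule (R) gives a squared residual of order $K^{-4/3}$ (Theorem 2.5). The rate of SEG-FFA is $\tilde{\mathcal O}(K^{-1/3})$, under stronger assumptions.

| Method | Source | Transient length | Noise factor | Lower bound on the noise factor |
|---|---|---|---|---|
| SGDA-RR | Das et al. (2022) | $\kappa^2$ | $\tilde{\mathcal O}(\kappa^2)$ | |
| SEG-RR, $\beta=2\gamma$ | Emmanouilidis et al. (2024) | $\kappa^2$ | $\tilde{\mathcal O}(\kappa^2)$ | $\Omega(\kappa/K)$ (Chae et al., 2024) |
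| SEG-RR, $\beta\le2\gamma$ | **This paper** | $\kappa+\kappa^2/n$ | $\mathcal O(\kappa+\kappa^2/n)$ | $\Omega(\kappa+\kappa^2/n)$, constant steps |
| SEG-RR, rule (R) | **This paper** | $\kappa+\kappa^{3/2}/\sqrt n$ | $\mathcal O(\kappa)$ | $\Omega(\kappa)$, all admissible rules |

*Table 1: Strongly monotone VIPs with $L_j=L$ and large $K$. The transient length is the number of epochs that reduces the initial error by a constant factor. The noise factor multiplies $\sigma_*^2/(\mu^2nK^2)$.*

## 2 Convergence Analysis

We first explain where rule (R) comes from. We then state the upper bounds, the lower bounds and the monotone result. All proofs are in the Supplementary Material.

### 2.1 Overview of Proof Techniques

Let $\psi_j(z)=\langle F_j(z),z-z^*\rangle$ and $\psi=\frac1n\sum_j\psi_j$. To first order, a step that evaluates $F_j$ at $\bar z$ decreases the squared error by $2\gamma\psi_j(\bar z)$. Only the average $\psi$ is known to be positive, and under reshuffling the index $j$ is correlated with $\bar z$.

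Let $u_m$ be the point reached after $m$ steps without extrapolation. Pair it with an *independent* uniform index $j$. There are two cases.

- With probability $(n-m)/n$, the index has not been used yet. The pair then has the law of $(\pi_m,u_m)$, which is what a step without extrapolation evaluates.
- With probability $m/n$, the index has already been used. After a reordering that moves $u_m$ by $\mathcal O(\gamma^2n)$, the pair has the law of $(\pi_{m-1},u_m)$. This is what a step with $\beta=\gamma$ evaluates.

Summing over $m=0,\dots,n$ gives position $i$ the weights $n-i$ and $i+1$ for the two kinds of step. These are the odds in (R). Over a whole epoch, the method therefore acts as if its indices were independent of its query points, up to an error of third order in $\gamma$. The terms $\gamma^2\|F_j\|^2$ cancel as well, because the $p_i$ average to $1/2$.

Coupling trajectories under rearranged permutations goes back to Nagaraj et al. (2019) and Sherman et al. (2021), and is also used by Liu (2026). Those works bound the sampling bias, whereas we cancel its leading term. The ratio $\beta/\gamma=1/2$, which (R) has on average, appears in SEG-FFA. Luo et al. (2026) randomize the extrapolation length for a different purpose, namely to remove discretization bias.

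### 2.2 Strongly Monotone VIPs

For a horizon $K$ and a parameter $N\ge1$, we use the following schedule, of the type analyzed by Stich (2019):

$$\gamma_k=\frac{6}{\mu n\big(60N+\max\{0,\,k-\lceil K/2\rceil\}\big)}. \tag{3}$$

It requires no knowledge of $\sigma_*$ or $\|z_0-z^*\|$.

**Theorem 2.1.** *Let $F$ be $\mu$-quasi-strongly monotone, run SEG-RR with rule (R), and set*

$$K_0=\max\{\kappa,\ \kappa^{3/2}/\sqrt n\}.$$

1. *For a constant step size $\gamma\le1/(10\mu nK_0)$,*
$$\mathbb E\|z_0^k-z^*\|^2\le\Big(1-\frac{\gamma n\mu}2\Big)^k\|z_0-z^*\|^2+102\,\kappa n\gamma^2\sigma_*^2.$$

2. *For the schedule (3) with $N=K_0$,*
$$\mathbb E\|z_0^K-z^*\|^2\le e^{-K/(40K_0)}\|z_0-z^*\|^2+C\,\frac{\kappa\sigma_*^2}{\mu^2nK^2}. \tag{4}$$

The noise term in (4) has the order that Mishchenko et al. (2020) obtain for gradients of convex functions, although here the components are arbitrary Lipschitz maps. It falls below the with-replacement term $\sigma_*^2/(\mu^2nK)$ once $K\gtrsim\kappa$. The threshold $K_0$ also occurs in the work of Ahn et al. (2020), for the minimization of quadratics.

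The same proof covers the method without randomization, at the price of one more error term.

**Theorem 2.2.** *Let $F$ be $\mu$-quasi-strongly monotone, run SEG-RR with any deterministic $\beta_{k,i}\in[0,2\gamma_k]$, and set $K_1=\max\{\kappa,2\kappa^2/n\}$.*

1. *For a constant step size $\gamma\le1/(10\mu nK_1)$,*
$$\mathbb E\|z_0^k-z^*\|^2\le\Big(1-\frac{\gamma n\mu}2\Big)^k\|z_0-z^*\|^2+128\,\kappa(n+\kappa)\gamma^2\sigma_*^2.$$

2. *For the schedule (3) with $N=K_1$,*
$$\mathbb E\|z_0^K-z^*\|^2\le e^{-K/(40K_1)}\|z_0-z^*\|^2+C\Big(1+\frac\kappa n\Big)\frac{\kappa\sigma_*^2}{\mu^2nK^2}.$$

The case $\beta=2\gamma$ sharpens (2) for the same algorithm. The case $\beta=0$ sharpens the bound of Das et al. (2022) for SGDA-RR.

### 2.3 Lower Bounds

Let $\mathcal P(n,L,\mu,\sigma,R)$ be the class of problems (1), together with a starting point, in which every $F_j$ is $L$-Lipschitz, $F$ is $\mu$-strongly monotone, $\sigma_*\le\sigma$ and $\|z_0-z^*\|\le R$.

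We call a step-size rule *admissible* if all $\gamma_k$ and $\beta_{k,i}$ lie in $[0,1/L]$ and are jointly independent of the permutations. They may be random, and they may depend on $K$ and on the problem. The rules in Theorems 2.1 and 2.2 are admissible.

**Theorem 2.3.** *Let $n\ge3$ and $\kappa\ge8$. There is a problem in $\mathcal P(n,L,\mu,\sigma,R)$ on which SEG-RR satisfies the following, for every admissible rule and every $K\ge1$.*

1. *We have*
$$\mathbb E\|z_0^K-z^*\|^2\ge c\min\Big\{R^2,\ \frac{\kappa\sigma^2}{\mu^2n(K+\kappa)^2}\Big\}.$$

2. *If $\kappa\ge Cn$, then also $\mathbb E\|z_0^K-z^*\|^2\ge R^2e^{-CK/K_0}$.*

Part 1 closes the factor-$K$ gap for Lipschitz operators and determines the power of $\kappa$. For $\kappa\ge Cn$ and $\epsilon\le cR^2$, the two parts and (4) show that the optimal number of epochs for a mean squared error $\epsilon$ is

$$\Theta\Big(\frac{\kappa^{3/2}}{\sqrt n}\log\frac{R^2}{\epsilon}+\frac\sigma\mu\sqrt{\frac{\kappa}{n\epsilon}}\Big).$$

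The hard instance has a kink at the solution, which turns oscillation within an epoch into drift. This idea is due to Rajput et al. (2020) and was refined by Cha et al. (2023), for SGD with a constant step size. Our instance directs the drift into a separate, weakly damped coordinate and is insensitive to extrapolation.

**Theorem 2.4.** *Let $n\ge3$ and $\kappa\ge Cn$. There is a problem in $\mathcal P(n,L,\mu,\sigma,R)$ on which SEG-RR with any constant $\gamma,\beta\in[0,1/L]$ satisfies, for every $K\ge1$,*

$$\mathbb E\|z_0^K-z^*\|^2\ge c\min\Big\{R^2,\ \frac{\kappa^2\sigma^2}{\mu^2n^2K^2}\Big\}.$$

By Theorems 2.3 and 2.4, constant step sizes cannot avoid the factor $1+\kappa/n$ of Theorem 2.2. In particular, replacing rule (R) by its average $\beta=\gamma/2$ does not work.

### 2.4 Monotone Operators

Chae et al. (2024) give a monotone problem on which SEG-RR diverges, and they dispute the monotone analysis of Emmanouilidis et al. (2024). We do not use that analysis. Instead we combine Theorem 2.1 with recursive regularization, which is due to Allen-Zhu (2018) and, for min-max problems, to Chen and Luo (2024).

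Let $\mu_s=2^s\lambda$, let $S$ be the first index with $\mu_S\ge L$, and set $w_0=a_0=z_0$. For $s=0,\dots,S$, run the method of Theorem 2.1(2) from $w_s$ on the components

$$F_j^s(z)=F_j(z)+\mu_s(z-a_s).$$

Call its output $w_{s+1}$, and set $a_{s+1}=(a_s+w_{s+1})/2$.

**Theorem 2.5.** *Let $F$ be monotone, with a solution $z^*$ such that $\|z_0-z^*\|\le R$ and $\sigma_*\le\sigma$. Let $0<\epsilon\le LR$ and $\lambda=\epsilon/(10R)$. With the stage lengths (16) below, $\mathbb E\|F(w_{S+1})\|^2\le\epsilon^2$, and the total number of epochs is*

$$K=\mathcal O\Big(\frac{LR}\epsilon+\frac{(\sigma+LR)\sqrt{LR}}{\sqrt n\,\epsilon^{3/2}}\Big).$$

In terms of $n$ and $K$, the squared residual is $\mathcal O(K^{-2}+(nK^2)^{-2/3})$. The $\tilde{\mathcal O}(K^{-1/3})$ bound for SEG-FFA concerns the best iterate, and it assumes Lipschitz Jacobians and a growth condition on the variance. Theorem 2.5 concerns the final point and needs neither assumption, but its parameters depend on $R$ and $\sigma$.

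## 3 Conclusion

Extrapolating with a probability that grows along the epoch cancels the leading bias of reshuffling, with no smoothness beyond Lipschitz continuity. This gives the optimal noise term for SEG-RR on strongly monotone VIPs, and its optimal epoch complexity when $\kappa\ge Cn$.

We have not shown that the transient term is optimal when $\kappa<Cn$. Our lower bounds concern the last iterate of SEG-RR and use nondifferentiable operators in dimension of order $n$. They leave room for better rates in fixed dimension or under additional smoothness.

## References

- K. Ahn, C. Yun, S. Sra (2020). SGD with shuffling: optimal rates without component convexity and large epoch requirements. *NeurIPS*.
- A. Alacaoglu, Y. Malitsky (2022). Stochastic variance reduction for variational inequality methods. *COLT*.
- Z. Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
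- J. Cha, J. Lee, C. Yun (2023). Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*.
- J. Chae, C. Yun, D. Kim (2024). Stochastic extragradient with flip-flop shuffling & anchoring: provable improvements. *NeurIPS*. arXiv:2501.00511.
- L. Chen, L. Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*. arXiv:2208.05925.
- A. Das, B. Schölkopf, M. Muehlebach (2022). Sampling without replacement leads to faster rates in finite-sum minimax optimization. *NeurIPS*. arXiv:2206.02953.
- K. Emmanouilidis (2027). Random reshuffling: general analysis and improved rates. arXiv:2612.42798.
- K. Emmanouilidis, R. Vidal, N. Loizou (2024). Stochastic extragradient with random reshuffling: improved convergence for variational inequalities. *AISTATS*. arXiv:2403.07148.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal (2026). Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373.
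- E. Gorbunov, H. Berard, G. Gidel, N. Loizou (2022). Stochastic extragradient: general analysis and improved rates. *AISTATS*.
- Z. Liu (2026). Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
- Z. Luo, M. B. Sahin, A. Upadhyay, B. Sharif, A. Hashemi (2026). RAMPAGE: randomized mid-point for debiased gradient extrapolation. arXiv:2603.22155.
- D. Medyakov, G. Molodtsov, G. Evseev, E. Petrov, A. Beznosikov (2025). Shuffling heuristic in variational inequalities: establishing new convergence guarantees. arXiv:2509.04133.
- K. Mishchenko, A. Khaled, P. Richtárik (2020). Random reshuffling: simple analysis with vast improvements. *NeurIPS*. arXiv:2006.05988.
- D. Nagaraj, P. Jain, P. Netrapalli (2019). SGD without replacement: sharper rates for general smooth convex functions. *ICML*.
- S. Rajput, A. Gupta, D. Papailiopoulos (2020). Closing the convergence gap of SGD without replacement. *ICML*.
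- I. Safran, O. Shamir (2020). How good is SGD with random shuffling? *COLT*.
- U. Sherman, T. Koren, Y. Mansour (2021). Optimal rates for random order online optimization. *NeurIPS*.
- S. U. Stich (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

---

# Supplementary Material

Section A collects the lemmas. Section B proves Theorems 2.1, 2.2 and 2.5, and Section C proves Theorems 2.3 and 2.4.

## A Preparatory Lemmas & Propositions

### A.1 Notation

Translate so that $z^*=0$. We consider one epoch, condition on its starting point $x=z_0^k$, and drop the index $k$. Put

$$r=\|x\|,\qquad h=\gamma n,\qquad \theta=hL.$$

We assume that $\theta\le1/10$ and that every $\beta_i$ lies in $[0,2\gamma]$. Define

$$G=\frac{\sigma_*+Lr}{1-2\theta},\qquad \varrho=r+2hG,\qquad g_j=\|F_j(0)\|+L_j\varrho,\qquad \Delta=\gamma h\theta G^2=\gamma^3n^2LG^2.$$

The path without extrapolation is given by $u_0=x$ and $u_{m+1}=u_m-\gamma F_{\pi_m}(u_m)$. We also write $z_i'=z_i-\gamma F_{\pi_i}(z_i)$.

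### A.2 Useful Inequalities

By Minkowski's inequality, the root mean square of the $g_j$ is at most $\sigma_*+L\varrho=G$. Cauchy–Schwarz then gives

$$\frac1n\sum_jg_j^2\le G^2,\qquad \frac1n\sum_jg_j\le G,\qquad \frac1n\sum_jL_jg_j\le LG,\qquad \gamma\sum_jL_j\le\theta. \tag{5}$$

In particular, $\prod_j(1+\gamma L_j)\le e^\theta\le10/9$.

For $\|z\|,\|w\|\le\varrho$ we have

$$\|F_j(z)\|\le g_j,\qquad|\psi_j(z)-\psi_j(w)|\le(g_j+L_j\varrho)\|z-w\|\le2g_j\|z-w\|. \tag{6}$$

Since $\sum_jF_j(0)=0$, we have $\mathbb E\langle F_{\pi_l}(0),F_{\pi_t}(0)\rangle=-\sigma_*^2/(n-1)$ for $l\ne t$. This yields the standard formula (Mishchenko et al., 2020, Lemma 1)

$$\mathbb E\Big\|\sum_{l<m}F_{\pi_l}(0)\Big\|^2=\frac{m(n-m)}{n-1}\sigma_*^2\le\frac n2\sigma_*^2. \tag{7}$$

### A.3 Useful Lemmas

**Lemma A.1.** *The following hold for every permutation.*

1. *Any two points of the path $(z_i)$ are within $hG$ of each other, and the same is true for $(u_m)$.*
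2. *All these points have norm at most $\varrho$, and so do the points $z_i-\beta F_{\pi_i}(z_i)$ for $\beta\in[0,2\gamma]$.*
3. *Both $\|z_i-u_i\|$ and $\|z_i'-u_{i+1}\|$ are at most $\frac{20}9\gamma\theta G$.*

*Proof.* Suppose that $\|z_i-x\|\le\gamma\sum_{l<i}g_{\pi_l}$. By (5) and (6), every point $z_i-\beta F_{\pi_i}(z_i)$ with $\beta\le2\gamma$ is within $2hG$ of $x$, so its norm is at most $\varrho$. Hence $\|z_{i+1}-z_i\|\le\gamma g_{\pi_i}$. Induction gives the first two claims for $(z_i)$, and $(u_m)$ is the special case $\beta_i=0$.

For the third claim, note that

$$\|z_i'-u_{i+1}\|\le(1+\gamma L_{\pi_i})\|z_i-u_i\|,\qquad\|z_{i+1}-z_i'\|\le2\gamma^2L_{\pi_i}g_{\pi_i}.$$

Unrolling from $z_0=u_0$ bounds both distances by $\frac{10}9\cdot2\gamma^2\sum_jL_jg_j\le\frac{20}9\gamma\theta G$. ∎

**Lemma A.2.** *For $0\le m\le n$,* $\ \mathbb E\|u_m\|^2\ge\frac{16}{27}r^2-2\gamma^2n\sigma_*^2$.

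*Proof.* Let $D=\max_m(\mathbb E\|u_m-x\|^2)^{1/2}$, and write

$$u_m-x=-\gamma\sum_{l<m}F_{\pi_l}(0)-\gamma\sum_{l<m}\big(F_{\pi_l}(u_l)-F_{\pi_l}(0)\big).$$

By Cauchy–Schwarz, the second term has norm at most $\gamma\sqrt nL(\sum_{l<n}\|u_l\|^2)^{1/2}$. Its root mean square is therefore at most $\theta(r+D)$. With (7), this gives $D\le\gamma\sigma_*\sqrt{n/2}+\theta(r+D)$, and so

$$D\le\frac r9+b,\qquad\text{where } b^2=\frac{50}{81}\gamma^2n\sigma_*^2.$$

Thus $\frac89r\le(\mathbb E\|u_m\|^2)^{1/2}+b$. Squaring and using $(a+b)^2\le\frac43a^2+4b^2$ gives the claim. ∎

**Lemma A.3.** *Let $s\ge60$, $B\ge0$ and $\alpha_k=3/(s+\max\{0,k-\lceil K/2\rceil\})$. If $V_k\ge0$ and $V_{k+1}\le(1-\alpha_k)V_k+B\alpha_k^3$, then*

$$V_K\le e^{-3K/(2s)}V_0+128B/K^2.$$

*Proof.* Let $k_0=\lceil K/2\rceil$ and $T=K-k_0$. The constant phase gives $V_{k_0}\le e^{-3K/(2s)}V_0+9B/s^2$.

The weights $W_t=(s+t-1)(s+t-2)(s+t-3)$ satisfy $W_{t+1}(1-\alpha_{k_0+t})=W_t$ and $W_{t+1}\alpha_{k_0+t}^3\le27$. Telescoping gives

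$$W_TV_K\le W_0V_{k_0}+27BT\le W_0e^{-3K/(2s)}V_0+27B(s+T).$$

To finish, use $W_T\ge W_0$, $W_T\ge0.95^3(s+T)^3$ and $s+T\ge K/2$. ∎

### A.4 Proposition about Random Reshuffling

**Proposition A.4.** *With $p_i=(i+1)/(n+1)$,*

$$\Big|\sum_{i=0}^{n-1}\mathbb E\big[(1-p_i)\psi_{\pi_i}(u_i)+p_i\psi_{\pi_i}(u_{i+1})\big]-\frac n{n+1}\sum_{m=0}^n\mathbb E\,\psi(u_m)\Big|\le\frac{19}9h\theta G^2.$$

*Proof.* Fix $0\le l<m\le n$ and let $j=\pi_l$. Form $\tilde\pi$ by moving $j$ to position $m-1$ and shifting the entries in positions $l+1,\dots,m-1$ one place to the left. Then $\tilde\pi$ is also uniform. Let $(\tilde u_t)$ be its path without extrapolation.

For $l\le t\le m-1$, put $d_t=u_{t+1}-\tilde u_t$. Since $\tilde u_l=u_l$, we have $d_l=-\gamma F_j(\tilde u_l)$. For $t\le m-2$, both $u_{t+1}$ and $\tilde u_t$ are updated with the component $\pi_{t+1}$, so

$$\|d_{t+1}-d_t\|\le\gamma L_{\pi_{t+1}}\|d_t\|.$$

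It follows that $\|d_t\|\le\frac{10}9\gamma g_j$ and $\|d_{m-1}-d_l\|\le\frac{10}9\gamma\theta g_j$. Moreover,

$$u_m-\tilde u_m=(d_{m-1}-d_l)+\gamma\big(F_j(\tilde u_{m-1})-F_j(\tilde u_l)\big).$$

By Lemma A.1, therefore, $\|u_m-\tilde u_m\|\le\frac{10}9\gamma\theta g_j+\gamma L_jhG$.

The pair $(j,\tilde u_m)=(\tilde\pi_{m-1},\tilde u_m)$ has the law of $(\pi_{m-1},u_m)$, and $j$ is uniform. So (5) and (6) give

$$\big|\mathbb E\,\psi_{\pi_l}(u_m)-\mathbb E\,\psi_{\pi_{m-1}}(u_m)\big|\le\mathbb E\Big[2g_j\Big(\tfrac{10}9\gamma\theta g_j+\gamma L_jhG\Big)\Big]\le\tfrac{38}9\gamma\theta G^2.$$

For $l\ge m$, the pair $(\pi_l,u_m)$ has exactly the law of $(\pi_m,u_m)$. Since $\psi=\frac1n\sum_l\psi_{\pi_l}$, we obtain

$$\Big|\mathbb E\,\psi(u_m)-\frac{n-m}n\,\mathbb E\,\psi_{\pi_m}(u_m)-\frac mn\,\mathbb E\,\psi_{\pi_{m-1}}(u_m)\Big|\le\frac mn\cdot\frac{38}9\gamma\theta G^2,$$

where terms with coefficient zero are omitted. Sum over $m=0,\dots,n$ and multiply by $n/(n+1)$. The coefficient of $\mathbb E\,\psi_{\pi_i}(u_i)$ becomes $1-p_i$, and that of $\mathbb E\,\psi_{\pi_i}(u_{i+1})$ becomes $p_i$. The total error is at most $\frac n2\cdot\frac{38}9\gamma\theta G^2$. ∎

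## B Proofs for SEG-RR

### B.1 Proofs for Strongly Monotone Case

#### B.1.1 Lemma for One Epoch

**Lemma B.1.** *In the setting of Section A.1, rule (R) gives*

$$\mathbb E\|z_n\|^2\le r^2-\frac{2h}{n+1}\sum_{m=0}^n\mathbb E\,\psi(u_m)+15\Delta. \tag{8}$$

*For arbitrary $\beta_i\in[0,2\gamma]$, the same bound holds with $15\Delta$ replaced by $19\Delta+4\gamma\theta Gr$.*

*Proof.* With $j=\pi_i$, define

$$\Phi_i(\beta)=\big\|z_i-\gamma F_j\big(z_i-\beta F_j(z_i)\big)\big\|^2-\|z_i\|^2,\qquad \bar\Phi_i=(1-p_i)\Phi_i(0)+p_i\Phi_i(\gamma).$$

Then $\|z_n\|^2=r^2+\sum_i\Phi_i(\beta_i)$. Expanding the squares and using $z_i=z_i'+\gamma F_j(z_i)$, we get

$$\Phi_i(0)=-2\gamma\psi_j(z_i)+\gamma^2\|F_j(z_i)\|^2,$$

$$\Phi_i(\gamma)=-2\gamma\psi_j(z_i')-\gamma^2\|F_j(z_i)\|^2+\gamma^2\|F_j(z_i')-F_j(z_i)\|^2.$$

Hence $\sum_i\mathbb E\,\bar\Phi_i=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=-2\gamma\sum_i\mathbb E\big[(1-p_i)\psi_{\pi_i}(z_i)+p_i\psi_{\pi_i}(z_i')\big],\\
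T_2&=\gamma^2\sum_i(1-2p_i)\,\mathbb E\|F_{\pi_i}(z_i)\|^2,\\
T_3&=\gamma^2\sum_ip_i\,\mathbb E\|F_{\pi_i}(z_i')-F_{\pi_i}(z_i)\|^2.
\end{aligned}$$

The next three bounds hold for any choice of $\beta_i\in[0,2\gamma]$.

*Bound on $T_1$.* By (6) and Lemma A.1, replacing $z_i,z_i'$ by $u_i,u_{i+1}$ changes $T_1$ by at most $2\gamma\sum_j2g_j\cdot\frac{20}9\gamma\theta G\le\frac{80}9\Delta$. Proposition A.4 then gives

$$T_1\le-\frac{2h}{n+1}\sum_{m=0}^n\mathbb E\,\psi(u_m)+\frac{118}9\Delta.$$

*Bound on $T_2$.* We have $\sum_i(1-2p_i)=0$, and $\mathbb E\|F_{\pi_i}(x)\|^2$ does not depend on $i$. We may therefore subtract this quantity from each expectation in $T_2$. Now

$$\big|\|F_j(z_i)\|^2-\|F_j(x)\|^2\big|\le2g_jL_jhG,$$

and for $j=\pi_i$ the right side has expectation at most $2\theta G^2$. Since $\sum_i|1-2p_i|=\lfloor n^2/2\rfloor/(n+1)\le n/2$, we get $T_2\le\Delta$.

*Bound on $T_3$.* We have

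$$T_3\le\sum_j(\gamma^2L_jg_j)^2\le\Big(\gamma^2\sum_jL_jg_j\Big)^2\le(\gamma\theta G)^2\le\Delta/10.$$

The three errors add up to less than $15\Delta$. Under (R), the coin at position $i$ is independent of $(\pi,z_i)$. Thus $\mathbb E\,\Phi_i(\beta_i)=\mathbb E\,\bar\Phi_i$, which proves (8).

For the general case, take $\beta,\beta'\in[0,2\gamma]$. The two resulting updates of $z_i$ have norm at most $r+hG$, and they differ by at most $2\gamma^2L_jg_j$. So $|\Phi_i(\beta)-\Phi_i(\beta')|\le4\gamma^2L_jg_j(r+hG)$, and

$$\sum_i|\Phi_i(\beta_i)-\bar\Phi_i|\le4\gamma\theta G(r+hG)=4\gamma\theta Gr+4\Delta.\qquad∎$$

#### B.1.2 Proof of Theorem 2.1

Quasi-strong monotonicity gives $\psi(u_m)\ge\mu\|u_m\|^2$. By Lemma A.2 and $\mu\le L$,

$$-\frac{2h}{n+1}\sum_{m=0}^n\mathbb E\,\psi(u_m)\le-\frac{32}{27}h\mu r^2+4\gamma^3n^2L\sigma_*^2. \tag{9}$$

Since $G\le\frac54(\sigma_*+Lr)$, we also have

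$$\Delta\le\frac{25}8\gamma^3n^2L(\sigma_*^2+L^2r^2). \tag{10}$$

The condition $\gamma\le1/(10\mu nK_0)$ says that $\theta\le1/10$ and $\gamma^2nL^3\le\mu/100$. Inserting (9) and (10) into (8) gives

$$\mathbb E\|z_n\|^2\le\Big(1-\Big(\frac{32}{27}-\frac{47}{100}\Big)h\mu\Big)r^2+51\gamma^3n^2L\sigma_*^2.$$

Let $V_k=\mathbb E\|z_0^k-z^*\|^2$. Taking total expectations, we obtain

$$V_{k+1}\le\Big(1-\frac{\gamma_kn\mu}2\Big)V_k+51\gamma_k^3n^2L\sigma_*^2. \tag{11}$$

For constant $\gamma$, summing the geometric series gives part 1. The schedule (3) obeys the same step-size condition. Part 2 is then Lemma A.3 with $\alpha_k=\gamma_kn\mu/2$, $s=60K_0$ and $B=408\kappa\sigma_*^2/(\mu^2n)$. ∎

#### B.1.3 Proof of Theorem 2.2

Here the step-size condition says that $\theta\le1/10$ and $\gamma L^2\le\mu/20$. These imply $\gamma^2nL^3\le\mu/200$. By Young's inequality,

$$4\gamma\theta Gr\le5\gamma hL(Lr^2+\sigma_*r)\le\frac{h\mu}4r^2+\frac{h\mu}8r^2+50\gamma^3n\kappa L\sigma_*^2. \tag{12}$$

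By (10), $19\Delta\le\frac3{10}h\mu r^2+60\gamma^3n^2L\sigma_*^2$. We combine these bounds with (9) and the second part of Lemma B.1. Since $\frac{32}{27}-\frac3{10}-\frac14-\frac18>\frac12$,

$$V_{k+1}\le\Big(1-\frac{\gamma_kn\mu}2\Big)V_k+64\gamma_k^3n(n+\kappa)L\sigma_*^2. \tag{13}$$

Both parts follow as before, now with $s=60K_1$ and $B=512\kappa(n+\kappa)\sigma_*^2/(\mu^2n^2)$. ∎

### B.2 Proofs for Monotone Case

*Proof of Theorem 2.5.* We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $\Gamma=\sigma+LR$ and $\rho=2/5$.

The average $F^s$ of the $F_j^s$ is $\mu_s$-strongly monotone. Since $\mu_s\le2L$, its components have root mean square Lipschitz constant at most $3L$. Let $y_s$ be its zero, and put $F^{-1}=F$ and $y_{-1}=z^*$. By the definition of $a_s$,

$$F^s(z)=F^{s-1}(z)+\lambda_s(z-w_s),\qquad\lambda_0=\lambda,\quad\lambda_s=\mu_{s-1}\ \ (s\ge1). \tag{14}$$

Thus $F^{s-1}(y_s)=\lambda_s(w_s-y_s)$. Monotonicity of $F^{s-1}$ gives $\langle w_s-y_s,y_s-y_{s-1}\rangle\ge0$, and therefore

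$$\|w_s-y_s\|^2+\|y_s-y_{s-1}\|^2\le\|w_s-y_{s-1}\|^2. \tag{15}$$

We run stage $s$ for

$$N_s=\Big\lceil C'\Big(\frac L{\mu_s}+\frac{\Gamma\sqrt L}{\sqrt n\,\mu_s^{3/2}\rho^sR}\Big)\Big\rceil \tag{16}$$

epochs, where $C'$ is a large absolute constant.

*Accuracy of the stages.* We claim that $d_s:=\|w_s-y_{s-1}\|_{L^2}\le\rho^sR$. This holds for $s=0$. Suppose that it holds up to $s$. By (15),

$$\|w_s-y_s\|_{L^2}\le\rho^sR,\qquad\|y_s-z^*\|_{L^2}\le\sum_{t\le s}d_t\le2R.$$

We have $F_j^s(y_s)=F_j(y_s)-F(y_s)$. So the variance of stage $s$ at its solution is at most $(\sigma+L\|y_s-z^*\|)^2$, whose expectation is at most $4\Gamma^2$. Applying (4) conditionally on the earlier stages gives

$$d_{s+1}^2\le e^{-N_s/(40K_{0,s})}\rho^{2s}R^2+\frac{12CL\Gamma^2}{\mu_s^3nN_s^2},\qquad K_{0,s}=\max\Big\{\frac{3L}{\mu_s},\frac{(3L/\mu_s)^{3/2}}{\sqrt n}\Big\}.$$

Since $\Gamma/(\rho^sR)\ge L$, we have $N_s\ge C'K_{0,s}/6$. For large $C'$, each of the two terms is at most $\frac12\rho^{2s+2}R^2$. This proves the claim.

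*Residual.* By (15), $\|y_S-w_s\|_{L^2}\le\sum_{t=s}^Sd_t\le\frac53\rho^sR$. By (14), $F(y_S)=-\sum_{s\le S}\lambda_s(y_S-w_s)$. Using $\lambda_s\le2^s\lambda$ and $L\le\mu_S$, we get

$$\|F(w_{S+1})\|_{L^2}\le Ld_{S+1}+\frac53\lambda R\sum_{s\ge0}(2\rho)^s\le\lambda R+\frac{25}3\lambda R\le\epsilon.$$

*Cost.* Both terms in (16) decrease geometrically in $s$, because $2^{3/2}\rho>1$. Rounding costs only a constant factor, because $L/\mu_s\ge1/2$. Hence

$$\sum_sN_s=\mathcal O\Big(\frac L\lambda+\frac{\Gamma\sqrt L}{\sqrt n\,\lambda^{3/2}R}\Big).$$

Substituting $\lambda=\epsilon/(10R)$ completes the proof. ∎

## C Proofs of the Lower Bounds

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, let $\mathbf 1=\sum_je_j$, and let $\xi_j=e_j-\mathbf 1/n$. Then $\sum_j\xi_j=0$ and $\|\xi_j\|\le1$. We set $\ell=L/4$ and assume $R>0$, since otherwise there is nothing to prove.

### C.1 Arbitrary Admissible Step Sizes

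#### C.1.1 The Instance

Let $\lambda=2\mu$ and $\nu=\sqrt{\lambda\ell}$. Since $\kappa\ge8$, we have $\lambda\le\nu\le\ell$. Let $P_j$ be the orthogonal projection onto $\{e_j,\mathbf 1\}^\perp$. On $\mathbb R\times\mathbb R^n$, define

$$F_j(x,y)=\big(\lambda x-\nu\|P_jy\|,\ \ \ell y-(\sigma+\ell x)\xi_j\big),\qquad z_0=(R,0).$$

Each $F_j$ is $2\ell$-Lipschitz. The average is $F(x,y)=(\lambda x-\frac\nu n\sum_j\|P_jy\|,\ \ell y)$. For two points with $z-w=(a,v)$,

$$\langle F(z)-F(w),z-w\rangle\ge\lambda a^2-\nu|a|\|v\|+\ell\|v\|^2\ge\frac\lambda2a^2+\frac\ell2\|v\|^2\ge\mu\|z-w\|^2.$$

Also $z^*=0$ and $\sigma_*\le\sigma$. So the problem belongs to $\mathcal P(n,L,\mu,\sigma,R)$.

The step sizes are independent of the permutations, so we condition on them and treat them as deterministic. Let $X_k$ be the expected first coordinate of $z_0^k$.

#### C.1.2 Lemma for One Epoch

**Lemma C.1.** *Let $\omega=10^{-3}\mu^{-1}\sqrt{\kappa/n}$ and $\tau=1-(1-\gamma_k\lambda)^n$. Then $X_k\ge0$, and*

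$$X_{k+1}\ge(1-\tau)X_k+\omega\,\tau\min\{\tau,1/\kappa\}\big(\sigma+\ell(1-\tau)X_k\big). \tag{17}$$

*Proof.* Write $\gamma=\gamma_k$ and $q=1-\gamma\lambda$. The case $\gamma=0$ is trivial, so let $\gamma>0$.

*One step.* With component $j$ and extrapolation step $\beta$, the extrapolated point is

$$\bar x=(1-\beta\lambda)x+\beta\nu\|P_jy\|,\qquad\bar y=(1-\beta\ell)y+\beta(\sigma+\ell x)\xi_j.$$

Since $P_j\xi_j=0$, the update is

$$\begin{aligned}
x^+&=\big(1-\gamma\lambda(1-\beta\lambda)\big)x+\gamma\nu(1-\beta\ell-\beta\lambda)\|P_jy\|,\\
y^+&=\big(1-\gamma\ell(1-\beta\ell)\big)y+\eta\,\xi_j,\qquad \eta=\gamma\big[\sigma+\ell\bar x-\beta\ell(\sigma+\ell x)\big].
\end{aligned}$$

We have $\beta\lambda\le\beta\ell\le1/4$. So for $x\ge0$,

$$x^+\ge qx+\frac{\gamma\nu}2\|P_jy\|,\qquad \eta\ge\frac\gamma2(\sigma+\ell x). \tag{18}$$

In particular, $x$ stays nonnegative. Let $(x_i,y_i)$ be the iterates of the epoch and $\eta_i$ the corresponding coefficients. Then $\mathbb E\,x_i\ge q^nX_k$, and so

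$$\mathbb E\,\eta_i\ge\frac\gamma2Z,\qquad\text{where }Z=\sigma+\ell(1-\tau)X_k.$$

*Size of $y$.* Let $m=\lfloor\min\{n/3,\,1/(2\gamma\ell)\}\rfloor\ge1$. Then

$$m\ge\min\{n/6,\,1/(\gamma L)\},\qquad q^m\ge(1-\gamma\ell)^m\ge1/2.$$

For $m\le i\le n-1-m$, consider

$$w=\frac1{\sqrt{2m}}\sum_{t=1}^m\big(e_{\pi_{i-t}}-e_{\pi_{i+t}}\big).$$

This is a unit vector in the range of $P_{\pi_i}$. It has mean zero and is independent of $y_0$.

Unrolling the recursion gives $y_i=\rho y_0+\sum_{s<i}\rho_s\eta_s\xi_{\pi_s}$. The factors $\rho$ and $\rho_s$ are deterministic, and $\rho_s\ge1/2$ for $s\ge i-m$. The inner product $\langle w,\xi_{\pi_s}\rangle$ equals $1/\sqrt{2m}$ for $i-m\le s<i$ and vanishes for $s<i-m$. Therefore

$$\mathbb E\|P_{\pi_i}y_i\|\ge\mathbb E\langle w,y_i\rangle\ge\frac{\gamma\sqrt m}{4\sqrt2}Z. \tag{19}$$

*Drift of $x$.* The function $s\mapsto1-q^s$ is increasing and concave, and $n-2m\ge n/3$. Hence

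$$\sum_{i=m}^{n-1-m}q^{n-1-i}=q^m\,\frac{1-q^{n-2m}}{\gamma\lambda}\ge\frac\tau{6\gamma\lambda}.$$

We unroll (18) and use (19) together with $\nu/\lambda=\sqrt{\kappa/8}$. This gives

$$X_{k+1}\ge(1-\tau)X_k+\frac{\tau\sqrt\kappa}{192}\,\gamma\sqrt m\,Z.$$

Finally, $\tau\le2\gamma n\mu$ implies

$$\gamma\sqrt m\ge\frac1{\mu\sqrt n}\min\Big\{\frac\tau{2\sqrt6},\sqrt{\frac\tau{2\kappa}}\Big\}\ge\frac{\min\{\tau,1/\kappa\}}{5\mu\sqrt n},$$

and (17) follows. ∎

#### C.1.3 Proof of Theorem 2.3

By Jensen's inequality, $\mathbb E\|z_0^K-z^*\|^2\ge X_K^2$.

*Part 1.* We may assume $\sigma>0$. Let $U=\omega\sigma$, $s=\max\{\kappa,U/R\}$ and $b_k=U/(s+k)$. We show by induction that $X_k\ge b_k$, starting from $X_0=R\ge b_0$. If $X_k\ge b_k$, then (17) gives

$$X_{k+1}\ge(1-\tau)b_k+U\tau\min\{\tau,1/\kappa\}.$$

If $\tau\ge1/\kappa$, the right side is at least $b_k$, because $U/\kappa\ge b_k$. Otherwise, minimizing the quadratic in $\tau$ shows that it is at least $b_k-b_k^2/(4U)\ge b_{k+1}$. This completes the induction, and

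$$X_K\ge\frac U{s+K}\ge\frac12\min\Big\{R,\frac{\omega\sigma}{K+\kappa}\Big\}.$$

*Part 2.* Let $\kappa\ge8000^2n$. Then $A:=\omega\ell/2=K_0/8000\ge\kappa$, and $\tau\le2n/\kappa\le1/2$. By (17),

$$X_{k+1}\ge\big(1-\tau+A\tau\min\{\tau,1/\kappa\}\big)X_k.$$

The factor is at least $1$ when $\tau\ge1/\kappa$, and at least $1-1/(4A)$ otherwise. Hence $X_K^2\ge R^2e^{-K/A}=R^2e^{-8000K/K_0}$. ∎

### C.2 Constant Step Sizes

#### C.2.1 The Instance

For $y\in\mathbb R^n$, let $|y|$ denote the entrywise absolute value, and put

$$H_j(y)=\big(\langle\xi_j,y\rangle,\ \langle\xi_j,|y|\rangle\big)\in\mathbb R^2.$$

On $\mathbb R\times\mathbb R^2\times\mathbb R^n$, define

$$F_j(v,x,y)=\mu\,(v,x,y)-\big(0,\ \ell H_j(y),\ \sigma\xi_j\big),\qquad z_0=(R,0,0).$$

Then $F(z)=\mu z$ and $\sigma_*\le\sigma$. Each $F_j$ has Lipschitz constant at most $\mu+\sqrt2\ell\le L$.

The first entry of $H_j$ produces the linear bias that underlies the $1/(nK)^2$ bound of Safran and Shamir (2020). That bias vanishes at $\beta=\gamma/2$, and the second entry covers this case.

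#### C.2.2 Lemma for the Bias

Let $S_i=\sum_{s<i}\xi_{\pi_s}$. For $b\ge0$, let $M_i(b)=H_{\pi_i}(S_i+b\xi_{\pi_i})$. By symmetry, this vector does not depend on $\pi$. Put $\bar M(b)=\frac1n\sum_iM_i(b)$.

**Lemma C.2.** *For $n\ge3$ and $b\ge0$,* $\ \|\bar M(b)\|_\infty\ge(1+b)/250$.

*Proof.* Let $t_i=(i+b)/n$. The vector $S_i+b\xi_{\pi_i}$ has the entry $b-t_i$ in coordinate $\pi_i$. Of its other entries, $i$ equal $1-t_i$ and $n-1-i$ equal $-t_i$. The entries sum to zero, so

$$\bar M^{(1)}(b)=\frac1n\sum_i(b-t_i)=\Big(1-\frac1n\Big)\Big(b-\frac12\Big).$$

If $|b-\frac12|\ge\frac1{108}$, then $1+b\le163\,|b-\frac12|$, and the claim follows from $1-\frac1n\ge\frac23$.

At $b=\frac12$, the same list of entries gives

$$M_i^{(2)}\big(\tfrac12\big)=\Big(1-\frac1n\Big)\Big|\frac12-t_i\Big|-2t_i(1-t_i)+\frac1{2n}.$$

The average of $|\frac12-t_i|$ is at most $\frac14$, and the average of $t_i(1-t_i)$ equals $\frac16+\frac1{12n^2}$. Hence

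$$\bar M^{(2)}\big(\tfrac12\big)\le-\frac{(n-1)(n-2)}{12n^2}\le-\frac1{54}.$$

The function $\bar M^{(2)}$ is $1$-Lipschitz in $b$. So $|\bar M^{(2)}(b)|\ge\frac1{108}\ge\frac{1+b}{250}$ whenever $|b-\frac12|\le\frac1{108}$. ∎

#### C.2.3 Proof of Theorem 2.4

The cases $\gamma=0$ and $\sigma=0$ are trivial. Otherwise, assume $\varepsilon:=n/\kappa\le12000^{-2}$ and set

$$b=\beta/\gamma,\qquad\delta=\beta\mu\le\varepsilon,\qquad q=1-\gamma\mu(1-\delta),\qquad\tau=1-q^n\le\gamma\mu n\le\varepsilon.$$

Write $y=\gamma\sigma Y$. Since $H_j$ is positively homogeneous, one step with component $j$ reads

$$v^+=qv,\qquad Y^+=qY+(1-\delta)\xi_j,\qquad x^+=qx+\gamma^2\ell\sigma\Big[H_j\big((1-\delta)Y+b\xi_j\big)-\delta H_j(Y)\Big].$$

We use the following elementary fact: if $a_0,\dots,a_{n-1}$ lie in an interval of length $\alpha$, then $\|\sum_sa_s\xi_{\pi_s}\|_\infty\le\alpha$.

*The start of an epoch.* Over one epoch, $Y_n=q^nY_0+\zeta$, where

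$$\zeta=(1-\delta)\sum_sq^{n-1-s}\xi_{\pi_s}.$$

The vector $\zeta$ has mean zero, is independent of $Y_0$, and satisfies $\|\zeta\|_\infty\le\tau$. We have $(1-\tau)^2\tau+\tau^2\le\tau$. By induction over the epochs, every coordinate of $Y_0$ has second moment at most $\tau\le\varepsilon$.

*Inside an epoch.* The same fact gives $\|S_i\|_\infty\le1$ and $\|Y_i-q^iY_0-S_i\|_\infty\le\delta+\tau\le2\varepsilon$. Define the norm

$$\|w\|_{(j)}=|w^{(j)}|+\frac1n\sum_s|w^{(s)}|\le2\|w\|_\infty.$$

Each entry of $H_j$ is $1$-Lipschitz for this norm, and also for the Euclidean norm. In particular, $\|M_i(b)\|_\infty\le2+b$. Since $\pi_i$ is independent of $Y_0$,

$$\mathbb E\|Y_i-S_i\|_{(\pi_i)}\le2\sqrt\varepsilon+4\varepsilon\le6\sqrt\varepsilon,\qquad\mathbb E\|Y_i\|_{(\pi_i)}\le8.$$

So at position $i$, the expectation of the bracket in the update of $x$ differs from $M_i(b)$ by at most $6\sqrt\varepsilon+16\delta\le22\sqrt\varepsilon$ in each entry. The weights $q^{n-1-i}$ lie in $[1-\varepsilon,1]$. Every epoch therefore satisfies

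$$\mathbb E\,x_n=q^n\,\mathbb E\,x_0+\gamma^2\ell\sigma n\big(\bar M(b)+\mathrm{err}\big),\qquad\|\mathrm{err}\|_\infty\le22\sqrt\varepsilon+\varepsilon(2+b)\le\frac{1+b}{500}.$$

*Conclusion.* By Lemma C.2, there is a fixed entry in which $\bar M(b)+\mathrm{err}$ has the same sign in every epoch and modulus at least $1/500$. Let $Q=q^{nK}$. After $K$ epochs, $v=QR$ and

$$\|\mathbb E\,x\|\ge\frac{\gamma^2\ell\sigma n}{500}\cdot\frac{1-Q}\tau\ge\frac{\gamma\kappa\sigma}{2000}(1-Q).$$

If $Q\ge1/2$, then $v^2\ge R^2/4$. Otherwise $\gamma\mu nK\ge1-Q>1/2$, and so $\|\mathbb E\,x\|\ge\kappa\sigma/(8000\,\mu nK)$. In both cases the theorem follows from $\mathbb E\|z_0^K\|^2\ge v^2+\|\mathbb E\,x\|^2$. ∎
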